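\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information in Heterogeneous Ultra-Dense IoT Systems: Channel Bunching and the Limits of Mean-Field Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
This paper asks whether mean-field analysis predicts the long-run age of information (AoI) in a dense Internet of Things (IoT) system whose devices are not identical. The devices share $M$ channels through idealized carrier sense multiple access (CSMA), with Poisson arrivals, exponential back-off, and no collisions. The mean-field fixed point of this model is always unique. For exponential transmission times, rates in a fixed compact range, and a bounded number of devices per channel, the fixed point is shown to give the average AoI of every device up to $O(M^{-1/2})$. The main result is that, with fixed transmission times, it can be wrong by an arbitrarily large factor. For every small $a>0$, a system of short-packet sensors and long-packet bulk devices is constructed, without preemption and with widely separated parameters. In units of the long packet, the predicted average AoI of the sensors is at most $2a$. Their true average AoI is at least $1/2-a$, for all large $M$ and from every initial state. The cause is that the channels synchronize spontaneously, as buses bunch on a route. For suitable energy costs and budgets, the waiting rates of this system are the unique equilibrium of the AoI mean-field game. Finally, the linearized mean-field dynamics are shown to have growing modes only if the transmission-time distributions differ and are not all exponential.
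\end{abstract}
\begin{IEEEkeywords}
Internet of things, age of information, CSMA, mean field, synchronization, large deviations.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}
\IEEEPARstart{A}{monitoring} system is useful only while the information at its receivers is recent, and the \emph{age of information} (AoI) \cite{KYG} measures how recent it is. In a dense Internet of Things (IoT) system, the AoI of one device depends on the access attempts of all the others. Mean-field analysis removes this coupling. It replaces the fluctuating fraction of idle channels by a constant and finds that constant from a fixed-point equation.

Zhou and Saad \cite{ZS} carried out this program for multichannel carrier sense multiple access (CSMA) with identical devices and exponential transmission times. They obtained closed-form AoI expressions and built a mean-field game (MFG) on them. Among the extensions that they left open are heterogeneous devices and general transmission times. A deployment usually needs both, since short sensor readings share the spectrum with long frames and each has a prescribed size. The formulas extend to this setting immediately. The question is whether they still describe the network.

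\subsection{Existing Works}
The AoI under CSMA is analyzed in \cite{MAE}, and by mean-field methods in \cite{ZS,ZSnoisy,Chen}. Work on the validity of such methods falls into two groups.

The first group gives conditions for accuracy. The results in \cite{Ying16,Gast} turn stability of the mean-field dynamics into steady-state error bounds. The work in \cite{Cecchi} proves global stability for a buffered single-channel CSMA model with a complete interference graph. For fully heterogeneous populations, \cite{AG} gives finite-horizon bounds, \cite{Ying26a} gives steady-state bounds under stability hypotheses, and \cite{Ying26b} gives second-order corrections.

The second group shows that a unique fixed point need not attract the mean-field dynamics. Limit cycles are exhibited in \cite{BLB} and, for a two-class 802.11 system with collision-dependent back-off, in \cite{CLJ}. The work in \cite{RSV} proves that the mean-field limit of a priority queueing network oscillates from suitable initial states. Its authors note that a statement about the steady states of the finite networks would be stronger. Clustering is also familiar for buses \cite{NP}, servers in polling systems \cite{MW}, and periodic routing messages \cite{FJ}.

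Two gaps remain for the model of \cite{ZS}. First, the general steady-state bounds assume stability properties that, to our knowledge, have not been established for heterogeneous devices. Second, the oscillating examples do not tell us whether collision-free CSMA with constant waiting rates can synchronize, whether a finite network spends most of its time synchronized, or how large the resulting AoI error can be.

\subsection{Contributions}
Our main contribution is a proof that the two extensions cannot be combined in general. Theorem~\ref{thm:main} gives two-class systems with fixed transmission times and no preemption in which the true average AoI exceeds the prediction by any desired factor. The sensors in these systems are predicted to be almost never waiting, and are in fact almost always waiting. The theorem concerns long-run averages of the finite stochastic network, from every initial state, with parameters that do not change as the network grows. The parameters are, however, very widely separated. The failure can occur at the unique equilibrium of the MFG (Corollary~\ref{cor:game}).

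We also prove that heterogeneity alone is harmless. Theorem~\ref{thm:exp} validates the prediction for exponential transmission times when every device has its own three rates, taken from a fixed compact range, and the number of devices per channel is bounded. Its proof uses a covariance inequality in place of a stability hypothesis. Together, the theorems show that removing the randomness from transmission times, with all means unchanged, can multiply the AoI by an arbitrarily large factor.

Section~\ref{sec:model} defines the model and its mean-field prediction. Sections~\ref{sec:exp} and~\ref{sec:fixed} treat exponential and fixed transmission times. Section~\ref{sec:linear} locates the instability in the linearized dynamics, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
We use the model of \cite{ZS} with device-dependent parameters. There are $N$ devices and $M$ channels, and $v(t)$ is the fraction of idle channels. Device $n$ receives status updates as a Poisson process of rate $\lambda_n$. Its state $Q_n(t)$ is idle (I), waiting (W), or in service (S).
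\begin{itemize}
\item An arrival moves an idle device to state (W).
\item A waiting device seizes an idle channel at rate $w_nv(t)$, where $w_n$ is its \emph{waiting rate}. Until then, each arrival replaces the update that it holds.
\item A transmission lasts for an independent time with mean $d_n$ and variance $\sigma_n^2$, after which the device is idle. Arrivals during service are discarded.
\end{itemize}
The AoI $\Delta_n(t)$ is the time since the generation of the last update that device $n$ delivered.

Consider an \emph{isolated} copy of device $n$, which leaves state (W) at a constant rate $k$. Its mean cycle length is $D=1/\lambda_n+1/k+d_n$. The renewal argument of \cite[Section~3]{ZS} gives its state probabilities and average AoI as
\begin{align}
\pi_n(k)&=(\pi_{n,I},\pi_{n,W},\pi_{n,S})=\frac{(1/\lambda_n,\,1/k,\,d_n)}{D},\\
\Delta_n^*(k)&=d_n+\frac1{\lambda_n+k}+\frac D2+\frac{\lambda_n^{-2}+k^{-2}+\sigma_n^2}{2D}.\label{eq:aoi}
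\end{align}
The first two terms of \eqref{eq:aoi} are the mean age of an update on delivery. The last two are the mean time since the last delivery.

The \emph{mean-field prediction} uses $k=w_nv^*$, where $v^*$ solves
\begin{equation}\label{eq:fp}
v+\frac1M\sum_{n=1}^N\pi_{n,S}(w_nv)=1.
\end{equation}
The left side vanishes at $v=0$ and has slope at least one. Hence $v^*\in(0,1)$ exists and is unique. It depends on the transmission times only through their means.

\section{Analysis under Exponential Transmission Times}\label{sec:exp}
In this section, transmission times are exponential with rates $\mu_n=1/d_n$. Let $A(k)$ be the generator of the chain $I\to W\to S\to I$ with rates $\lambda$, $k$, and $\mu$. The following lemma says that, however the access rate fluctuates, a device tends to be in service when that rate is high.

\begin{lemma}\label{lem:cov}
Let $(k(t),p(t))_{t\in\mathbb R}$ be stationary, where $k$ is bounded and nonnegative and $p=(p_I,p_W,p_S)$ is a probability vector satisfying $\dot p=pA(k)$. Then $\Cov(k,p_S)\ge0$.
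\end{lemma}
\begin{IEEEproof}
Put $\alpha=\lambda/(\lambda+\mu)$, $\beta=1-\alpha$, $u=p_W$, and $m=1-p_I/\beta$. The equation for $p$ gives
\begin{gather*}
\dot m=(\lambda+\mu)(u-m),\qquad k=\frac{\lambda\beta(1-m)-\dot u}{u},\\
p_S=\alpha(1-u)+\beta(m-u).
\end{gather*}
Since $k$ is bounded, the chain is in (W) after one time unit with probability bounded below, from any state. Thus $u\ge c>0$. As $m$ is an average of past values of $u$, we have $c\le m\le1$.

Time derivatives of smooth functions of $(u,m)$ have mean zero. In particular, $\E[f(m)(u-m)]=0$ for every continuous $f$, and so $\E m=\E u=:\bar u$. Multiplying $k$ by $p_S-\E p_S=\alpha\bar u+\beta m-u$ gives
\begin{align*}
\Cov(k,p_S)={}&\lambda\beta\,\E\Big[(1-m)\Big(\frac{\alpha\bar u+\beta m}{u}-1\Big)\Big]\\
&-\beta\,\E[m\dot u/u].
\end{align*}
The second term equals
\[
\beta\,\E[\dot m\log u]=\mu\,\E[(u-m)(\log u-\log m)]\ge0.
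\]
In the first term, use $1/u\ge1/m-(u-m)/m^2$. The part containing $u-m$ has mean zero. What remains is $\lambda\alpha\beta(\bar u\,\E[1/m]-1)$, which is nonnegative by Jensen's inequality.
\end{IEEEproof}

The idle and busy fractions of the channels sum to one, so their covariance is $-\Var v$. Lemma~\ref{lem:cov} pushes the same covariance to be nonnegative. This leaves no room for macroscopic fluctuations.

\begin{theorem}\label{thm:exp}
Let $R\ge1$. Suppose that transmission times are exponential, that all $\lambda_n,\mu_n,w_n$ lie in $[1/R,R]$, and that $N\le RM$. There is a constant $C$, depending only on $R$, such that in steady state, for every device $n$ and state $j$,
\begin{align*}
\E(v-v^*)^2&\le C/M,\\
|\Pr[Q_n=j]-\pi_{n,j}(w_nv^*)|&\le C/M,\\
|\E\Delta_n-\Delta_n^*(w_nv^*)|&\le C/\sqrt M.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:exp}.
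\end{IEEEproof}

The devices need not form finitely many classes. The last bound concerns the actual AoI in the finite network, whereas \cite[Theorem~2]{ZS} concerns the closed-form expression evaluated at the occupancy of that network.

\section{Analysis under Fixed Transmission Times}\label{sec:fixed}
\subsection{Failure of the Mean-Field Prediction}
Let $a,K,\delta>0$, with $a^2/\delta$ an integer. The system $\mathcal S(a,K,\delta)$ has $M$ channels and the following devices, whose transmission times are deterministic.
\begin{center}
\begin{tabular}{lcccc}
\hline
Class & Number & $\lambda_n$ & $w_n$ & $d_n$\\
\hline
Bulk devices & $4M$ & $1/\delta$ & $1/\delta$ & $1$\\
Sensors & $a^2M/\delta$ & $1/a$ & $1/(K\delta)$ & $\delta$\\
\hline
\end{tabular}
\end{center}
The sensors offer a load of $a$ per channel, and their waiting rate is $1/K$ times that of the bulk devices. The ratio $N/M$ does not depend on $M$, as in \cite{ZS}.

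The \emph{long-run average} of a process $f$ refers to $T^{-1}\int_0^T\E f(t)\,dt$ as $T\to\infty$, with $M$ fixed. Lower bounds apply to its lower limit and upper bounds to its upper limit. They therefore hold in every stationary regime. Quantities for the sensors are averaged over all sensors.

\begin{theorem}\label{thm:main}
Let $0<a\le10^{-5}$. Let $K$ be sufficiently small given $a$, and let $\delta$ be sufficiently small given $a$ and $K$. Then $\mathcal S(a,K,\delta)$ has the following properties.
\begin{enumerate}
\item The mean-field prediction is that a sensor waits for at most a fraction $a$ of the time, delivers at least $1/(2a)$ updates per unit time, and has average AoI at most $2a$.
\item For all sufficiently large $M$ and every initial state, in the long run a sensor waits for at least a fraction $1-2a$ of the time, delivers at most $2$ updates per unit time, and has average AoI at least $1/2-a$.
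\item For the same $M$ and every initial state, bulk packets occupy at least $(1-a^4)M$ channels for at least a fraction $1-a$ of the time.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

An average AoI of $1/2$ is that of a source updated once per bulk packet. In this sense the $M$ channels behave like one. The error also appears in the average over the whole network. Bulk devices have predicted AoI at most $11$ and form a fraction at most $4\delta/a^2$ of the population. The network average is thus predicted to be at most $3a$, and is at least $1/2-2a$.

The mechanism resembles bus bunching \cite{NP}, with channels as buses and sensor updates as passengers. Updates accumulate while bulk packets hold the channels. The first channels to be released are kept by the sensors until this backlog is nearly gone, and later channels catch up meanwhile. The backlog then falls so low that, before it recovers, the bulk devices seize almost every channel, including the share $a$ that the sensors need. These channels are released together one time unit later.

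To reach a conclusion about the long run, we compare two rare events, in the manner of Freidlin and Wentzell \cite{FW}. Put $\ell=\log(1/K)$. Outside an event of much smaller probability, an arbitrary configuration synchronizes within a bounded time with probability at least $\ell^{-M/40}$. A synchronized one breaks up with probability at most $\ell^{-M/10}$ per cycle. No classification of the mean-field attractors is needed.

\subsection{Consequences for the Mean-Field Game}
In the MFG of \cite{ZS}, sensing and transmitting cost $C_s$ and $C_t$ per unit time. We give device $n$ its own budget $\hat C_n$. Taking $v>0$ as given, it chooses $w_n$ to minimize $\Delta_n^*(w_nv)$ subject to
\begin{equation}\label{eq:energy}
C_s\pi_{n,W}(w_nv)+C_t\pi_{n,S}(w_nv)\le\hat C_n.
\end{equation}
A mean-field equilibrium (MFE) is a profile of best responses for which $v$ solves \eqref{eq:fp}.

\begin{corollary}\label{cor:game}
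Let $a,K,\delta$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item There are positive costs and budgets, independent of $M$, for which the waiting rates of $\mathcal S(a,K,\delta)$ are the unique MFE.
\item For all large $M$, making the transmission times exponential with the same means divides the true average AoI of the sensors by at least $1/(7a)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For $\sigma_n=0$, the derivative of \eqref{eq:aoi} with respect to $1/k$ exceeds $1/2-(\lambda_n^{-2}+k^{-2})/(2D^2)\ge0$. So $\Delta_n^*$ is strictly decreasing in $k$. Choose $C_s<C_td_n/(d_n+1/\lambda_n)$ for both classes. The left side of \eqref{eq:energy} is then strictly increasing in $k=w_nv$. Let $\hat C_n$ be its value at $k_n^*=w_nv^*$. For every $v>0$, the unique best response is $k_n^*/v$, and \eqref{eq:fp} then forces $v=v^*$.

For the second claim, the bound $2a$ on the prediction also holds for exponential times (Appendix~\ref{app:finish}). By Theorem~\ref{thm:exp}, the true value is then at most $3a$ for large $M$. Finally, $(1/2-a)/(3a)\ge1/(7a)$.
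\end{IEEEproof}

\section{Linear Stability Analysis}\label{sec:linear}
The proof of Theorem~\ref{thm:main} needs extremely small $K$ and $\delta$. We now show that the fixed point loses linear stability under milder conditions, and that both extensions are needed for this to happen.

Consider finitely many classes $c$. Let $x_{c,j}$ be the number of class-$c$ devices in state $j$ per channel. Let $S_c$ be a transmission time, with transform $G_c(z)=\E e^{-zS_c}$. The mean-field dynamics are
\begin{align*}
J_c&=w_cv\,x_{c,W},\qquad v=1-\textstyle\sum_cx_{c,S},\\
x_{c,S}(t)&=\textstyle\int_0^\infty J_c(t-r)\Pr[S_c>r]\,dr,\\
\dot x_{c,I}(t)&=\E J_c(t-S_c)-\lambda_cx_{c,I}(t),
\end{align*}
with $x_{c,I}+x_{c,W}+x_{c,S}$ constant. Linearize at the fixed point, put $k_c=w_cv^*$, and substitute perturbations proportional to $e^{zt}$. A \emph{growing mode} exists exactly when
\begin{equation}\label{eq:chi}
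\chi(z)=v^*+\sum_c\frac{J_c^*(1-G_c(z))}{z+k_c-k_c\lambda_cG_c(z)/(z+\lambda_c)}
\end{equation}
has a zero with $\operatorname{Re}z>0$.

\begin{proposition}\label{prop:linear}
There is no growing mode if the transmission-time distributions are all equal, or if they are all exponential. In contrast, $\mathcal S(a,K,\delta)$ has a growing mode whenever $a\le1/14$, $K>0$, and $\delta$ is sufficiently small given $a$ and $K$.
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:linear}.
\end{IEEEproof}

The case $K=1$ is included, so the instability needs no difference in waiting rates. Proposition~\ref{prop:linear} concerns only the linearization. We do not determine the long-run AoI in this wider range.

\section{Conclusion}\label{sec:conclusion}
We have examined whether mean-field AoI analysis of ultra-dense CSMA extends to heterogeneous devices. It does for exponential transmission times with rates in a compact range. With two fixed transmission times it can fail by an arbitrarily large factor, although the fixed point and the game equilibrium are unique. Thus a formula that extends from exponential to general transmission times still needs a separate proof that it describes the network. Two questions remain open: how large the error is at moderate parameter values, and how little randomness in the packet lengths suffices to prevent bunching.

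\appendices

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
We work with the stationary system on the whole time axis. The constants $c,C>0$ depend only on $R$.

\emph{Step 1: Contraction.} Let $e$ be a row vector with zero sum, and put $\Phi(e)=\mu e_W^2+\lambda e_I^2+\epsilon e_We_I$. Along $\dot e=eA(k)$,
\begin{align*}
\dot\Phi={}&-2\mu ke_W^2-2\lambda(\lambda+\mu)e_I^2\\
&+\epsilon\big(\lambda e_I^2-\mu e_W^2-(k+\lambda+\mu)e_We_I\big).
\end{align*}
For small $\epsilon=\epsilon(R)$, the form $\Phi$ is comparable to $|e|^2$, and $\dot\Phi\le-c\Phi$ for all $k\in[0,R]$. Hence every stationary input $k(t)\in[0,R]$ determines a unique stationary probability vector solving $\dot p=pA(k)$, as a function of the past of $k$.

Now let $e$ be a bounded, adapted, stationary zero-sum process with $de=(eA(k)+f)\,dt+d\mathcal M$. Suppose that $\mathcal M$ is a martingale whose expected quadratic variation grows at rate $b$. It\^o's formula for $\Phi$ gives
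\begin{equation}\label{eq:contract}
\E|e|^2\le C(\E|f|^2+b).
\end{equation}

\emph{Step 2: Conditioning on the other devices.} Fix $n$. Let $V$ be the number of channels not used by the other devices, and let $v_n=V/M$. Then $0\le v_n-v\le1/M$, and $v_n=v$ when $Q_n=W$. Let $\hat p(t)$ be the conditional law of $Q_n(t)$ given the past states of the other devices.

Their transitions never coincide with those of device $n$. Only their entries into service have rates that depend on $Q_n$. The total rate of these entries is $U(V-\one\{Q_n=S\})$, where $U\le R^2$ is observed. The filtering equation for point process observations \cite[Chapter~IV]{Bremaud} reads
\[
d\hat p=\hat pA(w_nv_n)\,dt+d\mathcal M.
\]
Here $\mathcal M$ is the compensated sum of the Bayes updates
\[
\hat p_j\mapsto\hat p_j\,\frac{V-\one\{j=S\}}{V-\hat p_S},
\]
which occur at rate $U(V-\hat p_S)$. An update has $\ell^1$ norm $2\hat p_S(1-\hat p_S)/(V-\hat p_S)$. The quadratic variation rate is therefore at most $4U/V$ for $V\ge1$, and it is zero for $V=0$. In both cases it is at most $8R^2/(Mv+1)$.

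Equating the rates at which $Mv$ crosses between $i$ and $i+1$ gives
\[
(M-i)\Pr[Mv=i]\le R^3(i+1)\Pr[Mv=i+1].
\]
Dividing by $i+1$ and summing yields $\E[1/(Mv+1)]\le C/M$. Let $p$ be the stationary solution driven by $w_nv_n$. By \eqref{eq:contract},
\begin{equation}\label{eq:filter}
\E|\hat p-p|^2\le C/M.
\end{equation}

\emph{Step 3: Variance.} Since $v_n$ is observed,
\begin{equation}\label{eq:covcond}
\Cov(v,\one\{Q_n=j\})=\Cov(v_n,\hat p_j)+O(1/M).
\end{equation}
Lemma~\ref{lem:cov} gives $\Cov(v_n,p_S)\ge0$. With \eqref{eq:filter} and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\Var v&=-\frac1M\sum_n\Cov(v,\one\{Q_n=S\})\\
&\le C\sqrt{\Var v/M}+C/M.
\end{align*}
Thus $\Var v\le C/M$.

\emph{Step 4: Bias.} Put $\bar v=\E v$. Apply \eqref{eq:contract} to $e=\hat p-\pi_n(w_n\bar v)$, for which $|f|\le C|v_n-\bar v|$. This gives $\Var\hat p_W\le C/M$. By \eqref{eq:covcond}, $\Cov(v,\one\{Q_n=W\})=O(1/M)$.

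The balance equations for the law $P_n$ of $Q_n$ now read $P_nA(w_n\bar v)=O(1/M)$. Step~1 gives $P_n=\pi_n(w_n\bar v)+O(1/M)$. Summing over $n$ shows that $\bar v$ solves \eqref{eq:fp} up to $O(1/M)$, so $|\bar v-v^*|\le C/M$. Since $\pi_n$ is Lipschitz, the first two claims follow.

\emph{Step 5: The AoI.} From any initial state,
\[
\tfrac{d}{dt}\E v\ge(1-\E v)/R-R^2\,\E v,
\]
so $\E\int_0^1v\,dt\ge c$. The probability $P$ that a waiting device enters service within one time unit therefore satisfies $P\ge w_n(c-P)$, and is bounded below. Consequently, in any five time units, a device generates and delivers an update with conditional probability bounded below. Hence $\Delta_n$ has a uniformly exponential tail, and $\E\Delta_n^2\le C$.

Since $\pi_{n,S}(k)\le k/\mu_n$, equation \eqref{eq:fp} gives $v^*\ge1/(1+R^3)$. Consider the isolated device with $k=w_nv^*$. Its full state is $(Q,\Delta,H)$, where $H\le\Delta$ is the age of the update that it holds, and $H=0$ when it is idle. Define
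\[
g(Q,\Delta,H)=\int_0^\infty\big(\E_{Q,\Delta,H}\Delta(t)-\Delta_n^*(k)\big)\,dt.
\]
Two copies can be coupled so that their states $Q$ meet. Their ages then agree once a later update is delivered, and the time until this happens has a uniformly exponential tail. Also, $\Delta(t)$ equals $\Delta+t$, or $H+t$, or a quantity that depends on neither. So $g$ is affine in $(\Delta,H)$, with coefficients bounded by $C$.

The isolated generator maps $g$ to $\Delta_n^*(k)-\Delta$. The true generator differs only in the rate from (W) to (S). Stationarity gives
\begin{align*}
\E\Delta_n-\Delta_n^*(k)=\E\big[&w_n(v-v^*)\one\{Q_n=W\}\\
&\times(g(S,\Delta_n,H_n)-g(W,\Delta_n,H_n))\big].
\end{align*}
The Cauchy--Schwarz inequality bounds its absolute value by $C/\sqrt M$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $a\le10^{-5}$. Inequalities are claimed for $K$ small, then $\delta$ small, then $M$ large. Constants in $O(\cdot)$ depend only on $a$ unless stated otherwise, and $o(1)$ refers to $M\to\infty$. Put
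\[
\ell=\log(1/K),\qquad\eta=\ell^{-1/2}.
\]

\subsection{Fluid Relations for the Sensors}
A \emph{start} is the beginning of a bulk transmission, and a \emph{return} is its end. An interval $(t,t+1]$ contains at most $M$ of each. We use the following processes:
\begin{itemize}
\item $s(t)$, the fraction of channels not carrying a bulk packet;
\item $q(t)\in[0,a^2]$, which is $\delta/M$ times the number of waiting sensors;
\item the back-off \emph{clock} $\theta$, with $d\theta=v\,dt/\delta$;
\item $y=K\log(1/q)\ge0$, and $h$, with $dh=K\,dt/q$.
\end{itemize}
We write $[f]$ for the increment of $f$ over the interval under discussion.

Starts have compensator $\int W_b\,d\theta$, where $W_b\le4M$ is the number of waiting bulk devices. After any stopping time, the increments of this compensator between successive starts are independent unit exponentials, independent of the past \cite[Chapter~II]{Bremaud}. We call them \emph{spacings}. Poisson tail bounds give, conditionally on the past,
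\begin{equation}\label{eq:fast}
\Pr[\text{at least $mM$ starts in clock time }z]\le\Big(\frac{4ez}{m}\Big)^{mM}.
\end{equation}
On a time interval of integer length $m$, they also give
\begin{equation}\label{eq:slow}
\Pr\big[[\theta]>z,\ W_b\ge M\text{ throughout}\big]\le e^{(m-z/2)M}.
\end{equation}

Call a time $t$ \emph{regular} if $W_b\ge M$ and $q>0$ on $[t-3,t]$, and every subinterval of $[t-3,t]$ satisfies
\begin{align}
\Big|[q]-\int(a-s-q/a)\,dt\Big|&\le K^3,\label{eq:R1}\\
\Big|[\theta]-\int s\,dh\Big|&\le K^3,\label{eq:R2}\\
\Big|[y]-\int(s-a)\,dh\Big|&\le4K/a.\label{eq:R3}
\end{align}

\begin{lemma}\label{lem:regular}
For every initial state and every integer $j\ge10$, the interval $[j,j+1]$ contains an irregular time with probability at most $e^{-M/K}$.
\end{lemma}
\begin{IEEEproof}
We work on $\mathcal I=[j-5,j+1]$. In this proof, constants may depend on $a$ and $K$.

A bulk device that is not waiting at time $t$ has either started in $(t-2,t]$ or received no update in $(t-1,t]$. At most $2M$ devices are of the first kind. The probability that at least $M$ bulk devices receive no update in a given interval of length $1/2$ is at most $2^{4M}e^{-M/(2\delta)}$. A union bound over $14$ such intervals gives $W_b\ge M$ on $\mathcal I$. By \eqref{eq:slow}, $[\theta]\le20/K$ on $\mathcal I$, except with further probability $e^{-3M/K}$.

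Consider the processes that count the sensor transitions $I\to W$ and $W\to S$. Each has at most $8M/\delta$ points in $\mathcal I$. By Bernstein's inequality for martingales, each stays within $M\delta^{-2/3}$ of its compensator, except with probability $2\exp(-cM\delta^{-1/3})$. The exceptional probabilities sum to at most $e^{-M/K}$. The rest of the argument is deterministic.

After scaling by $\delta/M$, the two compensators are $\int(a-q/a)\,dt+O(\delta)$ and $K^{-1}\int q\,d\theta$. The scaled number of transitions $W\to S$ also equals $\int(s-v)\,dt+O(\delta)$, and $\int v\,dt=\delta[\theta]$. Hence, uniformly over subintervals,
\begin{align}
[q]&=\int(a-q/a)\,dt-\frac1K\int q\,d\theta+O(\delta^{1/3}),\label{eq:f1}\\
\frac1K\int q\,d\theta&=\int s\,dt+O(\delta^{1/3}).\label{eq:f2}
\end{align}
These imply \eqref{eq:R1}.

On $[j-5,j-4]$, equation \eqref{eq:f1} gives
\[
a\le(1+1/a+20/K^2)\sup q+O(\delta^{1/3}).
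\]
So $q\ge c_1>0$ at some time in this interval. From that time on, define $\tilde q$ by the same initial value and
\[
d\tilde q=(a-q/a)\,dt-(q/K)\,d\theta.
\]
Then $|\tilde q-q|=O(\delta^{1/3})$. While $\tilde q\ge\delta^{1/4}$, we have $q\le2\tilde q$, and so $d\log\tilde q\ge-2\,dt/a-2\,d\theta/K$. Therefore $\tilde q\ge c_1e^{-12/a-40/K^2}$ until time $j+1$. In particular, $q/\tilde q=1+O(\delta^{1/3})$, and $1/\tilde q$ has total variation $O(1)$.

Integrating $K/\tilde q$ against both sides of \eqref{eq:f2}, and integrating the error by parts, gives \eqref{eq:R2} with error $O(\delta^{1/3})$. Finally,
\[
-K[\log\tilde q]=[\theta]-a[h]+(K/a)[t]+O(\delta^{1/3}).
\]
This gives \eqref{eq:R3} on intervals of length at most $3$.
\end{IEEEproof}

We record three consequences, valid on intervals of length at most $3$ that end at a regular time. Solving \eqref{eq:R1} as a linear equation gives
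\begin{equation}\label{eq:C1}
q(t)\ge q(t')e^{-\frac{t-t'}{a}}+\int_{t'}^te^{-\frac{t-r}{a}}(a-s(r))\,dr-2K^3.
\end{equation}
Combining \eqref{eq:R2} and \eqref{eq:R3} gives
\begin{equation}\label{eq:C2}
[y]\le[\theta]+5K/a.
\end{equation}
The third consequence is the \emph{recovery property}: an interval of length $K^{1/2}$ with $[\theta]\le\ell$ contains a time at which $q\ge K^2$, that is, $y\le2K\ell$. Otherwise $dh\ge dt/K$, so $\int s\,dt\le K(\ell+1)$ by \eqref{eq:R2}. Then \eqref{eq:R1} gives $[q]\ge aK^{1/2}/2>K^2$, a contradiction.

A lower bound on a probability holds \emph{modulo irregularity} if it holds for the union of the event with the event that the time interval concerned contains an irregular time. In proving such a bound, we may treat all times as regular.

\subsection{Persistence of Synchronization}
Call a time \emph{gathered} if $s\ge1-\eta$. A \emph{blackout} is an interval of length $1-K^{1/2}$ on which $s\le a^4$.

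\begin{lemma}\label{lem:persist}
Let $\tau\ge10$ be a gathered stopping time. There is a stopping time $\tau'\ge\tau+1$ with the following properties, conditionally on the past and modulo irregularity in $[\tau,\tau+2]$.
\begin{enumerate}
\item With probability at least $1-\ell^{-M/10}$, the time $\tau'$ is gathered and $\tau'\le\tau+1+4a^2$.
\item With probability $1-o(1)$, uniformly in the past, $[\tau,\tau']$ also contains a blackout.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Shift time so that $\tau=0$. Let $t_1$ and $t_2$ be the times of starts number $\lceil\eta M\rceil$ and $\lceil M/2\rceil$. Let $t_3$ be the first time after $t_2$ with $q\ge K^2$, and put $\tau'=t_3+1$. Assume the following four events:
\begin{itemize}
\item $\theta(t_1)-\theta(0)\ge K^{1/2}$;
\item $\theta(t_2)-\theta(0)\ge\ell^{-1/4}$;
\item $\theta(2)-\theta(0)\le\ell^{1/8}$;
\item fewer than $\eta M$ starts occur within clock time $K^{1/2}$ after $t_3$.
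\end{itemize}
By \eqref{eq:fast} and \eqref{eq:slow}, the probability that one of them fails is at most
\[
2e^{-\sqrt\ell M/3}+(8e\ell^{-1/4})^{M/2}+e^{(2-\ell^{1/8}/2)M}\le\ell^{-M/10}.
\]

\emph{The starts form a burst.} On $[0,t_2]$ we have $s\ge2/5$. Since $0\le q\le a^2$, \eqref{eq:R1} gives $t_2\le3a^2$. Since $s-a\ge s/2$, \eqref{eq:R2} and \eqref{eq:R3} give
\begin{equation}\label{eq:yup}
y(t)\ge\tfrac12(\theta(t)-\theta(0))-5K/a,\qquad t\le t_2.
\end{equation}
Thus $y>2K\ell$ on $[t_1,t_2]$, and $q<K^2$ on all of $[t_1,t_3)$. By the recovery property, $t_3-t_1\le K^{1/2}$.

\emph{The burst overshoots.} A packet that returns in $(0,t_1+1]$ was in service at time $0$ or started by $t_1$. Hence
\begin{equation}\label{eq:few}
\text{at most $3\eta M$ returns occur in }(0,t_1+1].
\end{equation}
By \eqref{eq:yup}, $y$ falls by at least $\ell^{-1/4}/3$ on $[t_2,t_3]$. Suppose that $s>a-4\eta$ throughout this interval. Then \eqref{eq:R2} gives $[h]=O(\ell^{1/8})$, and \eqref{eq:R3} bounds the fall by $O(\ell^{-3/8})$, a contradiction. So $s\le a-4\eta$ at some time in $[t_2,t_3]$. By \eqref{eq:few}, $s\le a-\eta$ on $[t_3,t_1+1]$.

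\emph{The channels gather again.} On $[t_3,t_1+1]$, \eqref{eq:R3} gives $\eta[h]\le y(t_3)+4K/a\le3K\ell$. By \eqref{eq:C1}, $q(t_1+1)\ge\eta a/2$. On the remaining interval $[t_1+1,t_3+1]$, of length at most $K^{1/2}$, we therefore have $q\ge\eta a/4$ and $[h]\le K$. By \eqref{eq:R2}, the clock advances by less than $K^{1/2}$ on $[t_3,t_3+1]$. Fewer than $\eta M$ starts occur there, so $s(\tau')\ge1-\eta$. This proves the first claim.

\emph{The overshoot is usually almost complete.} Let $B$ be the number of starts divided by $M$. The martingale $B-M^{-1}\int W_b\,d\theta$ has variance at most $2/M$ on $[0,2]$. By Doob's inequality, with probability $1-o(1)$ every subinterval satisfies
\[
[\theta]-\eta\le[B]\le4[\theta]+\eta.
\]
On this event, $\theta(t_2)-\theta(0)\ge1/9$. Then \eqref{eq:yup} and \eqref{eq:R3} give $[h]\ge1/(20a)$ on $[t_2,t_3]$.

For $t\in[t_2,t_3]$, put $z(t)=\int_t^{t_3}s\,dh$. By \eqref{eq:R2} and \eqref{eq:few},
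\[
z(t)\le B(t_3)-B(t)+2\eta\le s(t)+5\eta.
\]
Hence $dz=-s\,dh\le-(z-5\eta)\,dh$, and $z(t_2)\le1+5\eta$. When half of the increment of $h$ has elapsed, we thus have $z\le5\eta+e^{-1/(40a)}$. The remaining half exceeds one, so $s$ is at most this value at some time in it. By \eqref{eq:few},
\[
s\le8\eta+e^{-1/(40a)}\le a^4\quad\text{on }[t_3,t_1+1].
\]
This interval has length at least $1-K^{1/2}$.
\end{IEEEproof}

\subsection{Onset of Synchronization}
\begin{lemma}\label{lem:entry}
Let $t_0\ge10$. Conditionally on the past and modulo irregularity, the interval $[t_0,t_0+10/a]$ contains a gathered time with probability at least $\ell^{-M/40}$.
\end{lemma}
\begin{IEEEproof}
We prescribe the spacings through $O(1)$ phases, each running from one stopping time to another. There are two kinds of phase.
\begin{itemize}
\item In a \emph{hold}, no start occurs. We will check that every hold ends before the clock has advanced by $100$. It therefore succeeds if the next spacing exceeds $400M$, which has probability $e^{-400M}$.
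\item In a \emph{$\beta$-release}, where $0<\beta\le1$, every spacing is at most $\beta$. If the phase can contain at most $j$ starts, it succeeds with probability at least $(\beta/2)^{j+1}$. Any part of it with $i$ starts advances the clock by at most $\beta(i+1)/M$.
\end{itemize}
We condition only on what has been observed by the end of each phase. The next phase then has fresh spacings, and the probability bounds multiply. Note that \eqref{eq:R3} bounds the jumps of $y$ by $4K/a$.

\emph{Step 1: A move that enlarges a group of channels.} Let $\beta\in\{1,\ell^{-4}\}$ and $\sigma\in[a,1]$. Suppose that $s\ge\sigma$ and $12\beta\le y\le13\beta$ at a time $t_1$. We construct a move, of duration at most $3/2$, that ends with
\begin{equation}\label{eq:gain}
s\ge\min\{1,\sigma+a/4\},\qquad y\le2\beta.
\end{equation}

First, use a $\beta$-release until $\lfloor(\sigma-a/8)M\rfloor$ starts have occurred, at a time $t_1'$. During this phase, $s\ge a/8$ and $[\theta]\le\beta$. By \eqref{eq:R2}, $[h]\le8(\beta+K^3)/a$, and by \eqref{eq:R3}, $y\ge3\beta$ throughout. Since $dt=e^{-y/K}dh/K$,
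\begin{equation}\label{eq:short}
t_1'-t_1\le9e^{-3\beta/K}/(aK).
\end{equation}

Second, until time $t_1+1$, alternate between holding until $s\ge3a/4$ and releasing until $s\le a/2$. Use $1$-releases before time $t_1+1-K^{1/2}$, and $\beta$-releases after it. Each complete descent from $3a/4$ to $a/2$ needs at least $aM/4$ starts, so there are $O(1)$ phases.

The releases of this second part advance the clock by at most $1+o(1)$ in total, and each hold raises $y$ by at most $4K/a$. By \eqref{eq:C2}, $y\le14\beta+3/2<16$ throughout. In a hold we have $s<3a/4$. Then \eqref{eq:R3} gives $(a/4)[h]\le16$, and \eqref{eq:R2} gives $[\theta]\le49$. The total clock advance is therefore $O(1)$. By the recovery property, $y\le2K\ell$ at some time in $[t_1+1-K^{1/2},t_1+1]$. Only holds and $\beta$-releases follow that time, so $y(t_1+1)\le3\beta/2$.

Third, hold until $t_1'+1$. As long as $y\le2\beta$, \eqref{eq:short} gives
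\[
[h]\le Ke^{2\beta/K}(t_1'-t_1)\le K.
\]
By \eqref{eq:R3}, $y$ stays below $2\beta$, and by \eqref{eq:R2}, $[\theta]\le2K$.

If no release began in the second part, then no start occurred in $(t_1',t_1'+1]$, and $s(t_1'+1)=1$. Otherwise $s(t_1+1)\ge a/2-1/M$, and the packets started in the first part return during the third. Then $s(t_1'+1)\ge\sigma+3a/8-2/M$. This proves \eqref{eq:gain}.

\emph{Step 2: Growth from a seed.} Suppose that $s\ge\sigma\ge5a/4$ and $y\le12$. Hold until $y\ge12$. Since $s-a\ge s/5$, \eqref{eq:R2} and \eqref{eq:R3} give $[\theta]\le61$. By \eqref{eq:R1}, the hold lasts at most $5a$. Now apply Step~1 with $\beta=1$, and repeat.

We reach $s=1$ after at most $4/a$ rounds, within time $8/a$. These rounds use $O(1)$ holds and $1$-releases. They succeed with probability at least $e^{-O(M)}$, with a constant that does not depend on $K$.

\emph{Step 3: Creating the seed.} It remains to reach $s\ge5a/4$ and $y\le12$ within four time units. Put $x=1/\ell$. The returns in $(t_0,t_0+1]$ are known at time $t_0$. By the pigeonhole principle, we can choose $u\in[t_0+1/4,t_0+1-x]$ such that at most $2xM$ of them lie in $(u,u+x]$. From time $u$ on, we end this step as soon as $s\ge5a/4$. The estimates below keep $y\le2$ until then.

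From $t_0$, use a $1$-release until the first time $u'\ge u+x/4$ with $q\ge K^2$. Up to time $t_0+1$, it advances the clock by at most $1+1/M$. The recovery property and \eqref{eq:C2} give $u'\le u+x/3$, and $y\le2$ on $[u,u']$.

If $a-3x<s(u')<a+x$, use a $K^2$-release until $s\le a-3x$. Before time $u+x$, this needs at most $6xM+1$ starts, so $[\theta]\le K^2$. Since $s\ge a/2$ and $dh\ge K\,dt$, \eqref{eq:R2} shows that it lasts $O(K)$. Its probability is at least
\[
(K^2/2)^{7xM}\ge e^{-15M}.
\]
Let $u''$ be its end, with $u''=u'$ if it was not needed. Then $u''\le u+x/2$ and $y(u'')\le3K\ell$. Moreover, either $s(u'')\ge a+x$ or $s(u'')\le a-3x$.

Now hold until $y\ge12x^4$. This lasts at most one time unit, since by then $s=1$ and the step has ended. We claim that, before $s$ reaches $a+x^3$, we have $y\le4K\ell$ and $[h]\le1$. Only the case $s(u'')\le a-3x$ needs proof. In that case, $s\le a-x$ on $[u'',u+x]$. There \eqref{eq:R3} gives $y\le4K\ell$ and $[h]\le4K\ell/x$, and \eqref{eq:C1} gives $q(u+x)\ge x^2/4$. Afterwards, while $s<a+x^3$, \eqref{eq:C1} gives
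\[
q\ge e^{-1/a}x^2/4-x^3-2K^3\ge x^3.
\]
So $y\le3K\log\ell$ and $[h]\le K/x^3$ on this part, which proves the claim.

Once $s\ge a+x^3$, it stays so during the hold, and \eqref{eq:R3} bounds the further increment of $h$ by $13x$. The hold therefore advances the clock by less than $2$. It ends at a time $t_1$ with $s\ge a$ and $12x^4\le y\le13x^4$. Apply Step~1 with $\sigma=a$ and $\beta=x^4$. This keeps $y\le2$ and produces $s\ge5a/4$.

\emph{Step 4: The probability.} Only the $x^4$-releases remain to be counted. The first has at most $aM$ starts. The others lie in $(t_1+1-K^{1/2},t_1+1]$. The returns in this interval come from starts in $(u,t_1]$, all of which lie in $(u,u'']$. There are at most $(s(u)+2x)M\le2aM$ of these. As $s<5a/4$, the interval contains at most $4aM$ starts, and so at most $18$ releases.

All the $x^4$-releases thus contribute a factor of at least $(x^4/2)^{74aM}\ge\ell^{-300aM}$. The whole construction succeeds with probability at least
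\[
e^{-O(M)}\ell^{-300aM}\ge\ell^{-M/40},
\]
because $300a<1/40$ and the constant in $O(M)$ does not depend on $K$.
\end{IEEEproof}

\subsection{Completion of the Proof}\label{app:finish}
\emph{The prediction.} At $v=\delta/4$, the left side of \eqref{eq:fp} is less than $\delta/4+4/5+a<1$. So $v^*>\delta/4$. This gives $k>1/4$ for bulk devices and $k>1/(4K)$ for sensors. When $\sigma_n\le d_n$, \eqref{eq:aoi} gives
\[
\Delta_n^*(k)\le1/\lambda_n+2/k+2d_n.
\]
This is at most $11$ for a bulk device, and at most $a+8K+2\delta\le2a$ for a sensor. A sensor also has $\pi_{n,W}\le4K/a\le a$ and $D\le2a$. This proves part 1).

\emph{Frequency of blackouts.} Let $T=\lceil\ell^{M/20}\rceil$, and consider a window $[j,j+T]$ with integer $j\ge10$. By Lemma~\ref{lem:regular}, all times in $[j,j+T+2]$ are regular with probability $1-o(1)$. Apply Lemma~\ref{lem:entry} on $\lceil\ell^{M/30}\rceil$ consecutive intervals. With probability $1-o(1)$, a gathered time occurs within $o(T)$ of the beginning of the window.

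From the first gathered time, iterate Lemma~\ref{lem:persist}. At most $T+1$ cycles begin in the window. They all succeed, except with probability $(T+1)\ell^{-M/10}+o(1)=o(1)$. The expected number of them that contain no blackout is $o(T)$. Hence, with probability $1-o(1)$, the window contains at least
\begin{equation}\label{eq:count}
(1-o(1))\,T/(1+4a^2)
\end{equation}
disjoint blackouts. These estimates are uniform in $j$ and in the initial state, so they pass to long-run averages. Part 3) follows.

\emph{The sensors during a blackout.} Measure time $r$ from the beginning of a blackout. The sensors receive at most $a^4M$ units of channel time in it. So at most $a^4M/\delta$ of them, a fraction $a^2$, both begin and finish a transmission in it. Every other sensor has AoI at least $r$ at time $r$. The mean AoI of the sensors thus has integral at least
\[
(1-a^2)(1-K^{1/2})^2/2
\]
over the blackout. With \eqref{eq:count}, its long-run average is at least $1/2-a$.

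The fraction of sensors that are waiting is $q/a^2$. By \eqref{eq:C1}, it is at least $(1-a^3)(1-e^{-r/a})-2K^3/a^2$. Its integral over the blackout is at least $1-a-2a^3$, and its long-run average is at least $1-2a$. Finally, the long-run delivery rate of a sensor is $1/a$ times its idle fraction, and is therefore at most $2$. This proves part 2). \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
Let $\operatorname{Re}z>0$. Then $1-G_c(z)$ and each denominator in \eqref{eq:chi} have positive real part. If all $G_c$ equal $G$, every term of $\chi/(1-G)$ has positive real part, so $\chi(z)\ne0$. If $G_c(z)=\mu_c/(z+\mu_c)$, the term of class $c$ equals
\[
\frac{J_c^*}{z+\mu_c+k_c+k_c\mu_c/(z+\lambda_c)},
\]
which has positive real part. This proves the first claim.

For $\mathcal S(a,K,\delta)$, put $\lambda=1/a$ and let $\delta\to0$. By \eqref{eq:fp}, $v^*/\delta$ tends to the unique $\nu>0$ with $4\nu/(1+\nu)+b=1$, where $k=\nu/K$ and $b=ak/(k+\lambda)$. Locally uniformly on $\operatorname{Re}z>0$, the function $\chi$ tends to
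\[
\chi_0(z)=\frac{(1-b)(1-e^{-z})}{z+\nu(1-e^{-z})}+\frac{b(z+\lambda)}{z+\lambda+k}.
\]
Put $\alpha=\nu+(1-b)/b$ and $\beta=(1-b)k/b>(1-a)/a^2$. The equation $\chi_0(z)=0$ is equivalent to $e^z\rho(z)=1$, where
\[
\rho(z)=\frac{z^2+(\alpha+\lambda)z+\alpha\lambda+\beta}{\alpha z+\alpha\lambda+\beta}.
\]
The zeros and the pole of $\rho$ lie in the open left half-plane. On the closed right half-plane, $\log\rho$ therefore has a continuous branch with imaginary part in $(-3\pi/2,3\pi/2)$.

At $z=i\omega$, the squared modulus of the numerator minus that of the denominator is $\omega^2(\omega^2+\lambda^2-2\beta)$. For $a\le1/14$,
\[
2\beta-\lambda^2>(1-2a)/a^2\ge168>16\pi^2.
\]
Hence $|\rho(i\omega)|<1$ for $0<\omega\le4\pi$.

Consider $F(z)=z+\log\rho(z)-2\pi i$ on the rectangle $0\le\operatorname{Re}z\le X$, $\pi/2\le\operatorname{Im}z\le4\pi$, with $X$ large. Its real part is negative on the left side and positive on the right. Its imaginary part is negative on the bottom and positive on the top. By the Poincar\'e--Miranda theorem, $F$ has a zero in the interior, and this is a zero of $\chi_0$. Since $\chi_0$ is positive on the positive real axis, it is not identically zero. By Hurwitz's theorem, $\chi$ has a zero with positive real part for all small $\delta$. \hfill$\blacksquare$

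\end{document}
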